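# The Minimax Bias of Network Statistics under a Hard API Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk tours from a super-node give unbiased estimates of sums over the edges of a network, but a tour may be arbitrarily long. We determine how small the bias can be if every run must stop after $q$ API calls. The crawler is told that the network has at most $M$ edges, that the super-node has degree at least $d$, and that the spectral gap is at least $\delta$. Let $\Lambda=\delta q(q+d)/M$. For bounded edge functions, the minimax relative bias among all adaptive crawlers with relative standard deviation at most $e^L$ is, up to a constant factor,
$$\exp\Big(-\Theta\big(\Lambda+\sqrt{\Lambda\min(L,q)}\big)\Big).$$
This holds for $\delta\le10^{-5}$, $\ln(8/\delta)\le L\le\infty$, and $q+d$ at most a small constant times $M$. In this range no crawler is exactly unbiased, whatever its variance. The optimum is attained by one truncated tour with Chebyshev weights.

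**Keywords:** graph sampling, random walk tours, unbiased estimation, polynomial method.

## 1 Introduction

Can a crawler with a fixed quota of API calls estimate the number of friendships in an Online Social Network (OSN) without bias? If not, how close can it come? These questions matter when many rate-limited crawls are run independently and averaged, since averaging reduces the variance and leaves the bias unchanged.

Let $G=(V,E)$ be an undirected network, unknown apart from a set of seed nodes. Avrachenkov, Ribeiro and Sreedharan [4] merge the seeds into a *super-node* and use random walk tours from it to estimate
$$\mu(G)=\sum_{\{u,v\}\in E}f(u,v).$$
Their estimator is unbiased for any number of tours. However, fixing the number of tours does not cap the number of calls, because one tour can visit the whole network. We find how much of their guarantee survives a cap, for any method of crawling.

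### Contributions

We give upper and lower bounds on the bias whose exponents agree up to an absolute constant (Theorems 1 and 2). Suppose that the crawler knows a bound $M$ on the number of edges and a lower bound $\delta\le10^{-5}$ on the spectral gap, and must work from a single seed. For relative bias $\beta$ below a small absolute constant, the theorems imply the following.

(a) Exact unbiasedness needs a budget of $\Omega(M)$ calls, even on bounded-degree expanders.

(b) With no restriction on variance, the least budget that achieves bias $\beta$ is
$$\Theta\big(\min\{M,\ (M/\delta)^{1/3}\ln^{2/3}(1/\beta)\}\big).$$

(c) If $\beta\le\delta/8$ and the relative standard deviation must be at most $1/\beta$, the least budget is
$$\Theta\big(\min\{M,\ \sqrt{(M/\delta)\ln(1/\beta)}\}\big).$$
Here it is optimal to enlarge the super-node and simply truncate a tour.

### Related Work

Earlier tour estimators appear in [15, 9]. Lower bounds for crawling were proved by Kanade, Mallmann-Trenn and Verdugo [13] and by Chierichetti and Haddadan [8]. Ben-Hamou, Oliveira and Peres [5] proved lower bounds for observers of random walks, and we borrow their device of subdividing the edges of an expander. These works bound the probability of a large error by exhibiting networks that are hard to tell apart. That does not bound the bias, since an estimator can give a huge weight to a rare event (see Section 3). Glynn and Heidelberger [12] study the bias of sample means under a simulation budget. We know of no earlier determination of the minimax bias of crawling.

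Our upper bound is a classical counterpart of Apers' quantum algorithm [3], which grows a seed set and prepares the stationary state in $\tilde O((|E|/\delta)^{1/3})$ steps. Chebyshev weights are a known way to reduce bias, as in Wu and Yang [16].

Our lower bound uses the polynomial method, which gives the quantum collision bound [1] and quantum bounds for expansion testing [2]. Kayal, Sen and Szabó [14] recently brought the latter to the cube-root scale, up to logarithms. We also use three other ideas:

- polynomial inequalities in $1/n$ for random regular graphs, from [7];
- the combination of the Coppersmith–Rivlin and Chebyshev inequalities, from [6];
- Möbius inversion to discard dense subgraphs, after Friedman's treatment of tangles [11].

The quantum bounds rely on acceptance probabilities lying in $[0,1]$ on *every* input. The mean output of a crawler is controlled only on networks with the promised gap, and a random regular graph breaks that promise with polynomially small probability. The main new step is to show that the mean output, restricted to expanders, extends to all regular graphs with a size bound that a sieve can absorb.

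Section 2 contains the model, the theorems and their proofs. Section 3 gives an example, and Section 4 concludes. Two technical lemmas are proved in the Appendix.

## 2 Network Estimation from Capped Crawls

Section 2.1 fixes the model and Section 2.2 states the results. Section 2.3 constructs the estimator, and Section 2.4 proves that it is optimal.

### 2.1 Preliminaries

Let $G$ be a finite simple graph with $m$ edges and degrees $d_v$, and let $f:E\to[-1,1]$. Nodes carry arbitrary distinct names. The seed set $I$ meets every component. As in [4], let $G'$ be the multigraph obtained by merging $I$ into one super-node and dropping the edges inside $I$.

For integers $M,d\ge1$, the class $\mathcal G(M,d,\delta)$ consists of the seeded networks such that $m\le M$, the super-node has degree at least $d$, and the random walk on $G'$ has gap $1-\lambda_2\ge\delta$.

An *API call* at a node returns the names of its neighbors and the values of $f$ on its edges. The answers for the seeds are free. A *crawler with budget $q$* is a randomized adaptive algorithm that calls only nodes whose names it has seen, makes at most $q$ calls in every run, and outputs a real number $\hat\mu$. It may depend on $M,d,\delta$.

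Its *relative bias* is $|\mathbb E\hat\mu-\mu(G)|/m$, and its *relative standard deviation* is $\sqrt{\operatorname{Var}\hat\mu}/m$. We bound the latter by $e^L$, where $L=\infty$ means that only integrability is required. For $q\ge1$ put
$$\Lambda=\frac{\delta q(q+d)}M,\qquad L_*=\min(L,q),\qquad \Gamma=\Lambda+\sqrt{\Lambda L_*}.$$

### 2.2 Main Results

**Theorem 1.** *Let $0<\delta\le1$ and $\ln(8/\delta)\le L\le\infty$. There is a crawler with budget $q$ that, for every network in $\mathcal G(M,d,\delta)$ and every $f:E\to[-1,1]$, has relative standard deviation at most $e^L$ and relative bias at most $2e^{-\Gamma/22}$.*

**Theorem 2.** *There are absolute constants $\varepsilon,C>0$ with the following property. Let $0<\delta\le10^{-5}$, $q+d\le\varepsilon M$ and $2\le L\le\infty$. Suppose that, for $f\equiv1$, a crawler with budget $q$ has relative standard deviation at most $e^L$ and relative bias at most $\beta$ on every network in $\mathcal G(M,d,\delta)$. Then*
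$$\beta\ge e^{-C(1+\Gamma)}.$$

Theorem 2 assumes nothing about the crawler outside the class. Statements (a)–(c) follow by taking $d=1$ and $L=\infty$ or $L=\ln(1/\beta)$, since $M$ calls suffice to read the network. For $\delta=10^{-5}$ the networks in the proof have maximum degree 61.

**Remark 1.** Small bias below the square-root scale is expensive. In the range of Theorem 2, bias at most $e^{-2C}$ requires $\Gamma\ge1$. If $\Lambda<1/8$, the worst-case relative standard deviation must therefore be at least $e^{1/(4\Lambda)}$.

### 2.3 Proof of Theorem 1

Let $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$. Call $q_1$ new nodes by breadth-first search, and let $S$ consist of them and the seeds. If the search exhausts the network, output $\mu(G)$.

Otherwise let $b$ be the number of edges leaving $S$, and let $\mu_S$ be the known sum of $f$ over the edges meeting $S$. For $v\notin S$, one call reveals
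$$g(v)=\frac1{2d_v}\sum_{u\sim v,\ u\notin S}f(u,v).$$
Leave $S$ along a uniformly chosen edge and perform a simple random walk. Let $X_1,\dots,X_\xi$ be the nodes visited before it returns to $S$. Given a polynomial $r(x)=\sum_ir_ix^i$ of degree at most $q_2$ with $r(1)=1$, output
$$\hat\mu=\mu_S+b\sum_{t=1}^{\min(\xi,q_2)}w_t\,g(X_t),\qquad w_t=\sum_{i\ge t}r_i .$$
This takes at most $q$ calls.

**The bias.** Let $Q$ be the transition matrix restricted to $V\setminus S$. It is self-adjoint for $\langle\phi,\psi\rangle=\sum_{v\notin S}d_v\phi(v)\psi(v)$. The number of edges from $v$ to $S$ is $d_v\,((\mathrm{Id}-Q)\mathbf 1)(v)$, so
$$b\,\mathbb E[g(X_t);\,\xi\ge t]=\langle(\mathrm{Id}-Q)\mathbf 1,Q^{t-1}g\rangle.\tag{1}$$
We have $(1-x)\sum_tw_tx^{t-1}=1-r(x)$ and $\langle\mathbf 1,g\rangle=\mu(G)-\mu_S$. Since $|g|\le1/2$,
$$|\mathbb E\hat\mu-\mu(G)|=|\langle\mathbf 1,r(Q)g\rangle|\le m\,\|r(Q)\|.\tag{2}$$

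Let $\sigma\ge\max(b,d+q_1)$ be the total degree of $S$ in $G'$, and let $\pi$ be the stationary law on $G'$. If $\phi$ vanishes on $S$, Cauchy–Schwarz gives $\operatorname{Var}_\pi\phi\ge\pi(S)\,\mathbb E_\pi\phi^2$. Hence the top eigenvalue of $Q$ is at most $1-\delta\pi(S)$. As $Q$ has nonnegative entries,
$$\|Q\|\le1-\frac{\delta\sigma}{2m}\le e^{-\lambda},\qquad\text{where }\lambda=\frac{\Lambda}{4q}.\tag{3}$$

Let $T_k$ be the Chebyshev polynomial of degree $k$. Choose
$$k=\min(q_2,\lfloor L/2\rfloor),\quad j=\lfloor q_2/k\rfloor,\quad u=e^{j\lambda},\quad r(x)=\frac{T_k(ux^j)}{T_k(u)}.$$
Then $k\ge L_*/4$ and $jk\ge q/4$. By (3) and the inequality $\operatorname{arccosh}(e^z)\ge\max(z,\sqrt{2z})$,
$$\|r(Q)\|\le\frac1{T_k(u)}\le2\exp\Big(-\max\big\{\Lambda/16,\sqrt{\Lambda L_*/32}\big\}\Big)\le2e^{-\Gamma/22}.$$

**The variance.** The nonzero coefficients of $T_k$ alternate in sign, and $T_k(u)\ge u^k$. Therefore
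$$|w_t|\le\sum_i|r_i|=\frac{|T_k(\mathrm iu)|}{T_k(u)}\le\frac{(u+\sqrt{u^2+1})^k}{u^k}\le e^k.$$
Applying (1) to the constant function, and then (3) with $\sigma\ge b$, gives
$$b\,\mathbb E\xi^2=\langle\mathbf 1,(\mathrm{Id}+Q)(\mathrm{Id}-Q)^{-1}\mathbf 1\rangle\le\frac{8m^2}{\delta b}.$$
Thus $\operatorname{Var}\hat\mu\le e^{2k}b^2\,\mathbb E\xi^2/4\le2e^{2k}m^2/\delta\le e^{2L}m^2$. ∎

**Remark 2.** The choice $r(x)=x^{q_2}$ gives $w_t=1$, which is plain truncation and needs no knowledge of $M$ or $\delta$. By (2) and (3), its relative bias is at most $e^{-\Lambda/8}$. Its relative standard deviation is at most $\sqrt{2/\delta}$. This is the crawler in (c).

### 2.4 Proof of Theorem 2

We first prove a lower bound for estimating the number $n$ of vertices of a regular multigraph. Averaged over a random multigraph, the relative bias is essentially a rational function of $n$. It tends to 1 as $n\to\infty$, so it cannot be too small on a long range of sizes. We then replace edges by gadgets to obtain the dependence on $\delta$.

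#### 2.4.1 Random regular multigraphs

A *base graph* $B$ on the vertices $1,\dots,n$ is a perfect matching of $60n$ half-edges, 60 at each vertex. The matched pairs are its edges, and the vertices $1,\dots,s$ are its seeds. We write $\mathbb P_n,\mathbb E_n$ for the uniform matching.

Let $e_B(U)$ count the edges inside a vertex set $U$. Call $B$ an *expander* if $e_B(U)<29|U|$ whenever $1\le|U|\le n/2$. Equivalently, more than $2|U|$ edges leave each such set. Let $\mathcal X$ be the event that $B$ is an expander. A partial matching $H$ is *sparse* if $e_H(U)<29|U|$ for every nonempty $U$.

We regard an edge set $K$ as a multigraph on the seeds and the vertices it touches. Isomorphisms must fix each seed. A *statistic of degree $D$* is a function
$$X(B)=\sum_{K\subseteq B,\ |K|\le D}x(K),$$
where $x(K)$ depends only on the isomorphism type of $K$, and not on $n$. Degrees add under multiplication.

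Fix a partial matching $H$ on the first $n_0=s+2|H|$ vertices. For $n\ge n_0+D$, conditioning on $H\subseteq B$ gives
$$\mathbb E_n[X\mid H]=\frac{P(n)}{\prod_{i=|H|}^{|H|+D-1}(60n-1-2i)}\tag{4}$$
for a polynomial $P$. Indeed, consider the sets $K$ that have $j$ edges outside $H$ and touch $v$ vertices beyond the first $n_0$. They contribute a constant times $\binom{n-n_0}{v}\big/\prod_{i=|H|}^{|H|+j-1}(60n-1-2i)$.

A sequence $(R(n))_{n\ge n_1}$ has *order $D$* if $R(n)=P(n)/\prod_{i=1}^D(n-a_i)$ for a polynomial $P$ and numbers $0\le a_i<n_1$. It then also has every larger order. The next two lemmas are proved in the Appendix.

**Lemma 1 (extrapolation).** *There is an absolute constant $C_0\ge100$ such that the following holds for integers $D\ge1$, $n_1\ge C_0D$ and $N\ge4n_1$. If $R$ has order $D$ and a finite limit $R(\infty)$, then*
$$\max_{n_1\le n\le N}e^{-Dn_1/n}|R(n)|\ \ge\ C_0^{-1}|R(\infty)|\exp\big(-9D\sqrt{n_1/N}\big).$$

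**Lemma 2 (sieve).** *For each integer $J\ge1$ there is a statistic $\chi_J$ of degree $30J$ such that, for $n\ge4J$ and every partial matching $H$ with $|H|\le J$,*
$$\mathbb E_n\big[\,|\chi_J-\mathbf 1_{\mathcal X}|\ \big|\ H\big]\le(J/n)^J.$$
*If $H$ is fixed and sparse, then $\mathbb P_n(\mathcal X\mid H)\to1$ as $n\to\infty$.*

#### 2.4.2 The bias of estimating the size of a base graph

A *prober* initially knows the seeds and is not told $n$. A *probe* at a known vertex picks a uniformly random unrevealed half-edge there and reveals its edge. The prober learns which vertex is at the other end, with new vertices named in order of discovery. After at most $h$ probes it outputs $\hat n$.

We add idle probes so that it makes exactly $h$, unless no unrevealed half-edge remains at a known vertex. That cannot happen on an expander with $n\ge2(s+h)$. The *transcript* is the sequence of probed vertices and answers.

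**Lemma 3.** *There is an absolute constant $C_1\ge3$ with the following property. Suppose a prober with $h$ probes satisfies $|\mathbb E\hat n-n|\le\beta n$ on every expander with $s\le n\le N$. Put $\rho=(s+h)/N$.*

*(i) If $h\ge C_1$ and $\rho\le1/C_1$, then $\beta\ge C_1^{-1}\exp(-C_1h\sqrt\rho)$.*

*(ii) Suppose also that $\mathbb E\hat n^2\le e^Dn^2$ on these expanders, for an integer $D$ with $C_1\max(1,h\rho)\le D\le h$. Then $\beta\ge C_1^{-1}\exp(-C_1\sqrt{Dh\rho})$.*

*Proof.* We may assume $\beta\le1$. Below, $\kappa_1,\kappa_2,\kappa_3$ are large absolute integers, and $C_1$ is chosen after them.

**(i), Step 1: a normal form for the mean output.** Call $K$ *rooted* if each of its vertices is joined in $K$ to a seed. Call it *reduced* if no non-seed vertex has degree one.

Let $\operatorname{emb}(K,B)$ count the embeddings of $K$ in $B$. These are the maps that are injective on vertices and half-edges, fix the seeds, and preserve incidence and edges. A run with a given transcript traces an embedding of the rooted graph $K$ of that transcript. Each embedding is traced with the same probability, which does not depend on $B$ or $n$.

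Consequently, on expanders with $2(s+h)\le n\le N$, the mean output is a fixed finite linear combination of the functions $\operatorname{emb}(K,\cdot)$, with $K$ rooted and $|K|\le h$. Transcripts that occur on none of these expanders are given coefficient zero.

Suppose $K$ has a non-seed leaf $v$ attached to $u$, and let $K^-=K-v$. Extend an embedding of $K^-$ by an unused half-edge at the image of $u$. Its edge ends either at a new vertex or at a vertex of the image. Hence, on every base graph,
$$\operatorname{emb}(K,B)=(60-\deg_{K^-}u)\operatorname{emb}(K^-,B)-\sum_{w\in V(K^-)}\operatorname{emb}(K^-+uw,B).$$
The graphs on the right are rooted, and they have fewer vertices and no more edges than $K$. By induction we may use only reduced graphs. We then delete the terms that are not sparse, since they vanish on the expanders in question.

We obtain a statistic
$$F(B)=\sum_{K\subseteq B}a(K),$$
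with $a$ supported on rooted, reduced, sparse graphs with at most $h$ edges. It is defined on all base graphs and equals the mean output on expanders with $2(s+h)\le n\le N$. Let $A=\max|a(K)|<\infty$.

A rooted $K\subseteq B$ with at most $h$ edges can be recovered by exploring from the seeds in a fixed order, asking of each half-edge met whether it adds an edge of $K$. There are at most $60(s+h)$ questions and at most $h$ positive answers. Thus, on every base graph,
$$|F|\le A\big(60e(s+h)/h\big)^h.\tag{5}$$

**Step 2: a bound on $A$.** Fix a sparse $H$ with $|H|\le h$, and put $F(H)=\sum_{K\subseteq H}a(K)$. By (4), the sequence
$$R_H(n)=\mathbb E_n[F\chi_h\mid H]$$
has order $31h$. We claim that its limit is $F(H)$.

Condition on $H$ and explore to depth $h$ from its vertices, including the seeds. With probability tending to one, the explored graph is $H$ with disjoint trees attached. A rooted subgraph with at most $h$ edges that uses a tree edge then has a non-seed leaf. So $F(B)=F(H)$ on this event, and the claim follows from (5) and Lemma 2.

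Let $n_1=\kappa_1(s+h)$. For $n_1\le n\le4n_1\le N$ we have $|F|\le2n$ on expanders. By (5) and Lemma 2,
$$|R_H(n)|\le8n_1+A(60e/\kappa_1)^h.$$
Lemma 1 on $[n_1,4n_1]$ bounds $|F(H)|$ by $C_0e^{140h}$ times the right side. Möbius inversion gives $a(K)=\sum_{H\subseteq K}(-1)^{|K\setminus H|}F(H)$, and subsets of a sparse set are sparse. Hence, with $C_2=2C_0e^{140}$,
$$A\le C_2^h\big(8n_1+A(60e/\kappa_1)^h\big).$$
The constant $C_2$ does not depend on $\kappa_1$. Taking $\kappa_1\ge120eC_2$ yields
$$A\le16\,C_2^h\,n_1.\tag{6}$$

**Step 3: extrapolating the bias.** Let $\Psi(n)=\mathbb E_n[(1-F/n)\chi_h]$. It has order $32h$ by (4), and it tends to 1 by (5) and Lemma 2. Let $n_2=\kappa_2(s+h)\ge n_1$. For $n_2\le n\le N$, (5), (6) and Lemma 2 give
$$|\Psi(n)|\le\beta+17(60eC_2/\kappa_2)^h\le\beta+e^{-h}$$
when $\kappa_2$ is large. By Lemma 1,
$$\beta+e^{-h}\ge C_0^{-1}\exp(-288h\sqrt{\kappa_2\rho}).$$
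For large $C_1$ the right side is at least $2e^{-h}$. This proves (i).

**(ii).** The moment bound lets us lower the order from $O(h)$ to $O(D)$. Put
$$n_1=\lceil\kappa_3h(s+h)/D\rceil,\qquad N'=\min(N,4D^2n_1).$$
Then $n_1\ge\kappa_3(s+h)$, and $N'\ge4n_1$ for large $C_1$. Replace the output by zero whenever $|\hat n|>e^{2D}N'$. On expanders with $n\le N'$ this changes the mean by at most $e^{-D}n$. Now $|\hat n|/n\le4D^2e^{2D}\le e^{4D}$ for all $n\ge n_1$.

A *collision* is a probe whose answer is a known vertex. Under $\mathbb P_n$, each probe is a collision with conditional probability at most $2(s+h)/n$. For $n\ge n_1$, more than $D$ collisions therefore occur with probability at most
$$\binom hD\Big(\frac{2(s+h)}n\Big)^D\le(2e/\kappa_3)^D.$$
Let $\mathcal C$ be the event that all $h$ probes are made and at most $D$ are collisions. Define
$$\Psi(n)=\mathbb E_n[(1-\hat n/n)\,\chi_D\,\mathbf 1_{\mathcal C}].$$
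Then $\Psi(n)\to1$. For $n_1\le n\le N'$ and large $\kappa_3$, Lemma 2 gives
$$|\Psi(n)|\le\beta+e^{-D}+(1+e^{4D})\big(\kappa_3^{-D}+(2e/\kappa_3)^D\big)\le\beta+2e^{-D}.$$

A transcript with $h$ probes and $j\le D$ collisions has probability equal to a constant times
$$\frac{\prod_{i=0}^{h-j-1}(n-s-i)}{\prod_{i=0}^{h-1}(60n-1-2i)}.$$
All these probabilities share the factor
$$\omega(n)=\prod_{i=0}^{h-D-1}\frac{60(n-s-i)}{60n-1-2i}\ \ge\ e^{-2h(s+h)/n}\ \ge\ e^{-Dn_1/n},$$
and $\omega(n)\to1$.

Given the transcript, $\hat n$ is independent of $B$ and its law does not depend on $n$. Moreover, up to relabeling, $B$ is a uniform matching containing $h$ fixed edges. By (4), $\Psi(n)/\omega(n)$ is therefore a polynomial divided by
$$n\prod_{i=h-D}^{h+30D-1}(60n-1-2i).$$
It has order $32D$ and limit 1. The exponential weight in Lemma 1 absorbs $1/\omega$, so
$$\beta+2e^{-D}\ge C_0^{-1}\exp\big(-288D\sqrt{n_1/N'}\big)\ge C_0^{-1}\exp\big(-144-288\sqrt{2\kappa_3Dh\rho}\big).$$
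For large $C_1$ the right side is at least $4e^{-D}$. This proves (ii). ∎

#### 2.4.3 Impact of the spectral gap on bias

Fix integers $k,c\ge1$, and put $\ell=kc$ and $\gamma=61\ell+90$. An *arm* is a path $z_0,\dots,z_k$ with $c-1$ leaves attached to each $z_i$, $i<k$. Each such $z_i$ thus has $c$ children, of which one continues the path. We call $z_k$ the *tip*.

To build $G(B)$, replace each vertex of $B$ by a *piece*: a root adjacent to $\ell$ leaves and to the nodes $z_0$ of 60 arms, one for each half-edge. Join two tips whenever their half-edges are matched. The seeds are the roots of the first $s$ pieces.

**Lemma 4.** *Let $B$ be an expander with $s\le n\le M/\gamma$.*

*(i) $G(B)$ is simple and has $\gamma n$ edges. Its super-node has degree at least $s\ell$, and its merged graph has gap at least $10^{-5}/(k^2c)$.*

*(ii) Name the nodes by a uniformly random injection into $\{1,\dots,M\}$ and sort neighbor lists by name. A crawler with budget $q$ on $G(B)$ can be simulated by a prober on $B$. The prober makes at most $q/k$ probes, and it makes more than $(6q/c+t)/k$ probes with probability at most $e^{-t}$.*

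*Proof.* (i) Only the gap needs an argument. Let $\phi$ be a function on the nodes, let $\mathcal E$ be the sum of its squared differences over edges, and let $\bar\phi$ be its mean over the roots.

The base graph has conductance at least $1/30$, hence gap at least $1/1800$ by Cheeger's inequality. Its edges correspond to edge-disjoint paths of length $2k+3\le5k$. So
$$\sum_{v\text{ root}}(\phi(v)-\bar\phi)^2\le30\sum_{uv\in B}(\phi(u)-\phi(v))^2\le150k\,\mathcal E.$$
Each piece is a tree of depth at most $2k$, and its nodes have total degree $2\gamma$. If $x$ lies in the piece of $v$, then $(\phi(x)-\phi(v))^2$ is at most $2k$ times the part of $\mathcal E$ inside that piece. Therefore
$$\sum_xd_x(\phi(x)-\bar\phi)^2\le4\gamma(2k+150k)\,\mathcal E\le10^5k^2c\,\mathcal E.$$
The seeds are pairwise nonadjacent, so merging them only restricts the test functions $\phi$.

(ii) The prober builds the piece of each vertex when it discovers that vertex, using fresh random names. It can then answer every call except one at a tip that is not yet joined. For such a call it probes the corresponding vertex. It joins the tip to a uniformly random other unjoined tip in the piece of the answer. This reproduces the law of the crawl without using $n$.

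An *advance* is a first call to one of $z_1,\dots,z_k$ in an arm whose tip was not joined before the call. Such an arm can be entered only from its root. Each probe thus needs $k$ advances in an arm of its own, which gives the bound $q/k$.

While the arm is unjoined and $z_{i+1}$ is uncalled, exchanging the names of two uncalled children of $z_i$ changes no past answer. So, given the past, $z_{i+1}$ is uniform among these children.

At most $2q/c$ advances occur after at least $c/2$ children of the relevant $z_i$ have been called. Any other call is an advance with conditional probability at most $2/c$. The number $Y$ of these other advances satisfies $\mathbb Ee^Y\le(1+2(e-1)/c)^q\le e^{4q/c}$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Assume $\beta\le1$ and let $\theta=10^{-5}/\delta\ge1$. Choose
$$c=\lfloor\min(q/L_*,\ \theta)\rfloor,\qquad k=\big\lfloor\min\big(\sqrt{\theta/c},\ q/c\big)\big\rfloor.$$
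Then $k,c\ge1$, $k^2c\le\theta$, $\ell\le q$ and $q/c\ge L_*\ge1$. Fix an absolute constant $\kappa\ge4C_1$ with $e^{-\kappa/8}\le1/(2C_1)$, and set
$$s=\lceil d/\ell\rceil,\qquad h=\lceil(\kappa+6)q/\ell\rceil,\qquad N=\lfloor M/\gamma\rfloor.$$
We have
$$h\le(\kappa+7)q/\ell,\qquad\rho=(s+h)/N=O\big((q+d)/M\big)=O(\varepsilon).$$
By Lemma 4(i), $G(B)\in\mathcal G(M,d,\delta)$ for every expander with $s\le n\le N$.

Simulate the crawler and output $\hat n=\hat\mu/\gamma$, but stop and output zero if more than $h$ probes are needed. This prober uses at most $(s+h)\gamma\le M$ names, so it is defined on base graphs of every size.

If $L\ge q$, then $c=1$ and it never stops early. If $L<q$, then on these expanders the second moment of $\hat\mu/\gamma$ is at most $(e^{2L}+4)n^2\le e^{3L}n^2$. By Lemma 4(ii) it stops early with probability at most $e^{-\kappa q/c}$. By Cauchy–Schwarz and $L\le q/c$, stopping changes the mean by at most $e^{-\kappa q/(4c)}n$. In both cases its relative bias is at most
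$$\beta'=\beta+e^{-\kappa q/(4c)}.\tag{7}$$

*Case 1: $q/L_*\le\theta$.* Lemma 3(i) gives $\beta'\ge C_1^{-1}\exp(-C_1h\sqrt\rho)$. If $k=\lfloor q/c\rfloor$, then $\ell\ge q/2$ and $h\sqrt\rho=O(1)$. Otherwise $\ell\ge\sqrt{\theta c}/2$. Since $c\ge q/(2L_*)$, we then have
$$h^2\rho=O\Big(\frac{q^2(q+d)}{\theta cM}\Big)=O(\Lambda L_*).$$

*Case 2: $q/L_*>\theta$.* Now $L<q$, $c=\lfloor\theta\rfloor$ and $k=1$. Hence $h\ge\kappa L$ and $h\rho=O(\Lambda)$. Put $D=\lceil C_1(L+h\rho)\rceil$. Then $D\ge3L$, and $D\le h$ for small $\varepsilon$. Lemma 3(ii) gives $\beta'\ge C_1^{-1}\exp(-C_1\sqrt{Dh\rho})$, where
$$\sqrt{Dh\rho}=O\big(\sqrt{(L+\Lambda)\Lambda}\big)=O(\Gamma).$$

In both cases $\beta'\ge C_1^{-1}e^{-y}$, with $y=O(1+\Gamma)$ and $y\le C_1h\sqrt\rho$. For small $\varepsilon$ the latter is at most $\kappa q/(8c)$. By the choice of $\kappa$, the last term of (7) is then at most half of $C_1^{-1}e^{-y}$. Hence $\beta\ge e^{-y}/(2C_1)$. ∎

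## 3 Illustrative example

This example shows why Theorem 2 needs networks of very different sizes. Suppose there is one seed $o$, the gap is at least $\delta$, and the crawler knows that $M/2\le m\le M$. Let $0<\beta\le1/2$.

Run a lazy walk from $o$ for $\lceil(2/\delta)\ln(8M/\beta)\rceil$ steps. Let $Z=2/d_o$ if it ends at $o$, and $Z=0$ otherwise. By the spectral decomposition, $z=\mathbb EZ$ satisfies $1\le mz\le1+\beta/4$. Take $j=\lceil\log_2(1/\beta)\rceil$ independent copies and output
$$\hat m=\frac M2\sum_{i=0}^{j}\prod_{a=1}^{i}\Big(1-\frac{MZ_a}2\Big).$$
Then
$$\mathbb E\hat m=\frac{1-(1-Mz/2)^{j+1}}z.$$
Since $|1-Mz/2|\le1/2$, the relative bias is at most $\beta$. The budget is only $O(\delta^{-1}\ln(M/\beta)\ln(1/\beta))$.

So comparing expanders of size $n$ with expanders of size $2n$, as in a birthday-paradox argument, cannot show that small constant bias needs a polynomial budget. The cube root in (b) is the cost of not knowing the order of magnitude of the network.

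## 4 Conclusions

In the parameter range of Theorem 2, exact unbiasedness is incompatible with a hard API budget, so the unbounded length of the tours in [4] is essential. For $L\ge\ln(8/\delta)$ in that range, the design of [4] remains optimal once the super-node is enlarged and the tour is truncated and reweighted. No adaptive crawler improves the exponent of its bias by more than a constant factor.

The constants in the lower bound are large, and we have not optimized them. We have also not determined the trade-off when the relative standard deviation must be smaller than $8/\delta$.

## Appendix

*Proof of Lemma 1.* We use the Coppersmith–Rivlin theorem [10]. It gives absolute constants $\alpha_1,\alpha_2$ such that, if a real polynomial of degree at most $\nu$ is bounded in absolute value by 1 at $W+1$ consecutive integers and $W\ge2\nu$, then it is bounded by $\alpha_1e^{\alpha_2\nu^2/W}$ on the interval they span.

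Let $\eta$ be the maximum in the lemma. Since $R$ has a finite limit, its numerator $P$ has degree at most $D$. So $p(x)=x^DP(1/x)$ is a polynomial of degree at most $D$, with $p(0)=R(\infty)$. For integers $n\in[n_1,N]$,
$$|p(1/n)|=|R(n)|\prod_i(1-a_i/n)\le\eta\,e^{Dn_1/n}.$$

Fix a real $y\in[n_1,N]$ and put $t=\max(\lceil y\rceil,2n_1)$. The window $[\lceil t/2\rceil,t]$ contains $y$, lies in $[n_1,N]$, and has length at least $\max(n_1,y/3)$. On this window define
$$\psi(x)=(x/t)^D\sum_{i=0}^{2D}\binom{D+i-1}{i}(1-x/t)^i.$$
This is the probability of at most $2D$ failures before the $D$-th success, in trials with success probability $x/t\ge1/2$. By Markov's inequality, $1/2\le\psi\le1$.

The function $\psi(x)p(1/x)$ is a polynomial of degree at most $3D$. At the integers of the window it is bounded by $\eta e^{2Dn_1/y}$. If $C_0\ge27\alpha_2$, the Coppersmith–Rivlin theorem gives
$$|p(1/y)|\le2\alpha_1\eta\,e^{3Dn_1/y}.$$
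Hence $p(x)(1-n_1x)^{3D}$, which has degree at most $4D$, is bounded by $2\alpha_1\eta$ on all of $[1/N,1/n_1]$. Put $\zeta=\sqrt{n_1/N}\le1/2$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$|p(0)|\le2\alpha_1\eta\,T_{4D}\Big(\frac{1+\zeta^2}{1-\zeta^2}\Big)\le2\alpha_1\eta\Big(\frac{1+\zeta}{1-\zeta}\Big)^{4D}\le2\alpha_1\eta\,e^{9D\zeta}.$$
Taking $C_0\ge2\alpha_1$ completes the proof. ∎

*Proof of Lemma 2.* **Construction.** The function $\varphi(U)=e_B(U)-29|U|$ is supermodular. Call $U$ *dense* if $\varphi(W)\le\varphi(U)$ for all $W\subseteq U$. We use three facts.

- A dense set has $\varphi(U)\ge\varphi(\emptyset)=0$.
- A nonempty set with $\varphi\ge0$ contains a nonempty dense set, namely a maximizer of $\varphi$ among its nonempty subsets.
- A union of dense sets is dense. Indeed, supermodularity gives $\varphi(W\cup U)\ge\varphi(W)$ for every dense $U$ and every $W$.

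Let $\iota(W)=1$ if $W$ has no nonempty dense subset, and $\iota(W)=0$ otherwise. Define
$$\Delta(U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\iota(W),\qquad\chi_J=\sum_{|U|\le J}\Delta(U).$$
If $U$ is not dense, some vertex of $U$ lies in none of its dense subsets. Toggling that vertex cancels the terms in pairs, so $\Delta(U)=0$.

These definitions also make sense for partial matchings. The value $\Delta(U)$ depends only on the edges inside $U$, of which there are at most $30J$. Expand it by Möbius inversion as a sum over subsets $K$ of these edges. A set with an isolated vertex is not dense, so the coefficient of $K$ vanishes unless $K$ touches all of $U$. Each $K$ therefore receives a coefficient from at most one $U$, and this coefficient depends only on the type of $K$. So $\chi_J$ is a statistic of degree $30J$. Also $|\chi_J|\le(2en/J)^J$.

**Exactness outside a rare event.** Let $\mathcal B$ be the event that $\varphi(U)\ge0$ for some $U$ with $J<|U|\le n/2$. Let $U^*$ be the union of all dense sets of size at most $J$.

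Outside $\mathcal B$ we have $|U^*|\le J$. Otherwise, adding these sets one at a time would produce a dense set of size in $(J,2J]$. Thus, outside $\mathcal B$,
$$\chi_J=\sum_{U\subseteq U^*}\Delta(U)=\iota(U^*)=\mathbf 1_{\mathcal X}.$$

**The probability of $\mathcal B$.** Condition on $H$ and fix $U$ of size $u\in(J,n/2]$. If $\varphi(U)\ge0$, then at least $28u$ edges outside $H$ lie inside $U$. A union bound over the choices of these edges bounds the probability by
$$\binom{30u}{28u}\prod_{i=0}^{28u-1}\frac{60u-1-2i}{60n-2|H|-1-2i}\le(15e)^{2u}\Big(\frac{1.02\,u}n\Big)^{28u}.$$
There are at most $(en/u)^u$ sets $U$ of this size. Since $1.02\,u/n\le0.51$, their total contribution is at most
$$\Big[e\,(15e)^2\,1.02^3\,0.51^{25}\,(u/n)^2\Big]^u\le8^{-u}\Big(\frac u{en}\Big)^{2u}.$$
The function $(u/(en))^{u}$ decreases for $u\le n$. Summing over $u>J$ gives $\mathbb P_n(\mathcal B\mid H)\le8^{-J}(J/(en))^{2J}$. Multiplying by $1+(2en/J)^J$ proves the first assertion.

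**The limit.** Let $H$ be fixed and sparse, and take $J\ge\max(1,|H|)$. Consider a nonempty $U$ of size at most $J$ that has $u'$ vertices outside $V(H)$. For $\varphi(U)\ge0$, it needs more than $u'$ inner edges outside $H$. This has probability $O(n^{-u'-1})$, and there are $O(n^{u'})$ such sets, with constants depending on $H$ and $J$. Together with the bound on $\mathcal B$, this gives $\mathbb P_n(\mathcal X\mid H)\to1$. ∎
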